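\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bb}{{\bm b}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\db}[1]{\llbracket #1\rrbracket}

\title{Sharp Moment Conditions for the Convergence of the\\ Stochastic Alternating Least Squares Method}
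\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic alternating least squares (SALS) method fits a regularized canonical decomposition to the mean of a random tensor of order $p$. For bounded data and step sizes of order $1/k$, its gradients are known to vanish in mean square. We show that a finite moment of order $2p$ suffices for this, that integrability alone makes the gradients vanish almost surely, and that an $L\log L$ moment makes the iterates converge almost surely. None of the three conditions can be weakened. If the target rank is at most the third largest dimension and no step size equals one, then for almost every mean tensor and initial guess the limit is a strict local minimizer.
\end{abstract}

\section{Introduction}

Arrays with several indices arise whenever attributes are recorded jointly, as in counts of word triples, cumulants of mixed signals, or frequencies of patterns in aligned DNA. The canonical (CP) decomposition writes such an array as a sum of rank-one terms whose factors can be interpreted individually \cite{Kolda}. Often the array of interest is the mean of a \emph{random tensor} $\X$ that is seen only through a stream of samples. Counts and higher moments are seldom bounded, and their tails may be heavy.

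The stochastic alternating least squares (SALS) method of Maehara, Hayashi, and Kawarabayashi \cite{Maehara} is designed for such streams. For each new batch it performs one damped sweep of regularized alternating least squares \cite{Carroll}. Cao, Das, Oeding, and van Wyk \cite[Theorem 3.15]{Cao} proved that if $\X$ is bounded and the step sizes are of order $1/k$, then the cost $F$ and the sub-iterates $\x^{k,i}$ satisfy
\begin{equation}\label{eq:old}
\lim_{k\to\infty}\E\left[\|\nabla_{\x_i}F(\x^{k,i})\|^2\right]=0,\qquad i=1,\dots,p,
\end{equation}
where $p$ is the order of $\X$. They left unbounded data for future work. They also describe \eqref{eq:old} as convergence to a local minimizer, although it neither gives convergence of the iterates nor excludes saddle points.

Several general results bear on these questions. Tadi\'c \cite{Tadic} and Dereich and Kassing \cite{DK} use the \L ojasiewicz inequality to prove convergence of stochastic gradient iterates on the event that they stay bounded. For steps $1/k$ and independent, identically distributed (iid) additive noise, the hypothesis of \cite{Tadic} requires an $L\log^{\sigma}L$ moment with $\sigma>1$. In \cite{DK}, a moment of order above one is needed for the gradients, and at least two for the iterates. Nguyen et al.\ \cite{Nguyen} treat steps $k^{-\gamma}$ and moments of order above $1/\gamma$ for recursions that are non-expansive or satisfy a global drift condition, and leave the endpoint $1/\gamma$ open. For tensors, Lyu, Strohmeier, and Needell \cite{Lyu} show that a different, constrained online algorithm approaches the set of stationary points. None of this applies directly to SALS. Its cost has no global Lipschitz gradient, and a single batch is reused throughout a sweep, so that the noise is biased and one large sample affects all $p$ factors.

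In this paper we find the exact moment conditions for the algorithm and step sizes of \cite{Cao}. Theorem~\ref{thm:main} shows that \eqref{eq:old} holds, for the full gradient, whenever $\E\|\X\|^{2p}<\infty$. With bounded batch sizes, the gradients vanish almost surely whenever $\E\|\X\|<\infty$, which is needed even to state the problem, and the iterates converge almost surely whenever $\E[\|\X\|\log^+\|\X\|]<\infty$. Examples show that the moments $2p$ and $L\log L$ are optimal for every $p\ge2$. For steps of order $k^{-\gamma}$, $0<\gamma<1$, we show that the exact moment for almost sure stationarity is $1/\gamma$. Finally, we prove convergence to a strict local minimizer for almost every mean tensor and initial guess, provided that no step size equals one and three of the dimensions are at least the target rank.

Section~\ref{sec:problem} fixes the notation and the algorithm. Section~\ref{sec:regularity} derives estimates that hold along each data sequence, Section~\ref{sec:data} relates them to the moments of $\X$, and Section~\ref{sec:convergence} proves the main theorem. The examples are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} lists what remains open.

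\section{Notation and Problem Description}\label{sec:problem}

We keep the notation of \cite{Cao} where possible. The Frobenius norm is $\|\cdot\|$, and $\circ$, $\otimes$, $\odot$ are the outer, Kronecker, and Khatri--Rao products. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $p\ge2$, and let $\X$ be an integrable random tensor in $\R^{n_1\times\dots\times n_p}$ with mean $\T$. Fix a rank $r\ge1$ and a weight $\lambda>0$. The unknown $\x=(\x_1,\dots,\x_p)$ has blocks $\x_i=\mathrm{vec}(A_i)$, where $A_i=[\ba_{i,1},\dots,\ba_{i,r}]\in\R^{n_i\times r}$. We seek to minimize
\begin{equation}\label{eq:F}
F(\x)=\frac12\|\T-\db{\x}\|^2+\frac\lambda2\|\x\|^2,
\qquad \db{\x}=\sum_{j=1}^r\ba_{1,j}\circ\dots\circ\ba_{p,j}.
\end{equation}
If $\X$ has finite variance, then $F$ differs from the expected cost in \cite{Cao} by a constant. A stationary point is a \emph{strict saddle} if $\nabla^2F$ has a negative eigenvalue there.

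The mode-$i$ matricization of $\db{\x}$ is $A_i\Theta_i^T$, where $\Theta_i=A_p\odot\dots\odot A_{i+1}\odot A_{i-1}\odot\dots\odot A_1$. The block gradient and Hessian are therefore
\begin{equation}\label{eq:grad}
\nabla_{A_i}F=A_i(\Theta_i^T\Theta_i+\lambda I_r)-\T_{(i)}\Theta_i,
\qquad H_i(\x)=(\Theta_i^T\Theta_i+\lambda I_r)\otimes I_{n_i}.
\end{equation}

We will use the following classical facts.
\begin{itemize}
\item[(F1)] A real polynomial has finitely many critical values \cite{BCR}.
\item[(F2)] For a polynomial $F$, a compact set $K$, and $F_*\in\R$, there are $\theta\in(0,1)$ and $C,\delta>0$ such that $|F(\x)-F_*|^\theta\le C\|\nabla F(\x)\|$ whenever $\x\in K$ and $|F(\x)-F_*|\le\delta$ \cite{Loj}; see also \cite{Tadic}.
\item[(F3)] The projection of a semialgebraic set is semialgebraic, and the projection map has a semialgebraic section. A semialgebraic map on an open set is $C^1$ on a dense open subset. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial \cite{BCR,vdD}.
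\item[(F4)] For independent centered vectors $\xi_k$ in a fixed Euclidean space and $q\ge2$, the inequalities of Doob and Rosenthal \cite{Rosenthal} give
\[
\E\max_l\Big\|\sum_{k\le l}\xi_k\Big\|^q\le C\Big(\sum_k\E\|\xi_k\|^2\Big)^{q/2}+C\sum_k\E\|\xi_k\|^q .
\]
\end{itemize}

\subsection{The Stochastic Alternating Least Squares Method}

Fix an initial guess $\x^1$, batch sizes $m_k$, and step sizes
\begin{equation}\label{eq:steps}
\alpha^{k,i}=c^{k,i}\beta_k,\qquad \beta_k=k^{-\gamma},\qquad 0<\gamma\le1,\qquad 0<c_{\min}\le c^{k,i}\le c_{\max},
\end{equation}
all deterministic. The steps in \cite{Cao} have $\gamma=1$ and $c_{\max}\le2$.

In sweep $k$ the method draws samples $\X^{k,1},\dots,\X^{k,m_k}$. Let $\Y^k$ be their average, and let $\Z^k=\Y^k-\T$. If $\T$ is replaced by a tensor $\Y$ in \eqref{eq:F}, the minimizer over block $i$ is
\[
G_i(\x)\Y:=\mathrm{vec}\big(\Y_{(i)}\Theta_i(\Theta_i^T\Theta_i+\lambda I_r)^{-1}\big).
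\]
The linear map $G_i(\x)$ depends smoothly on $\x$ and not at all on $\x_i$. Write $\bm\nu_i(\x)=H_i(\x)^{-1}\nabla_{\x_i}F(\x)=\x_i-G_i(\x)\T$. For $i=1,\dots,p$ in turn, SALS sets
\begin{align}
\x_i^{k+1}&=(1-\alpha^{k,i})\x_i^k+\alpha^{k,i}G_i(\x^{k,i-1})\Y^k\label{eq:update}\\
&=\x_i^k-\alpha^{k,i}\bm\nu_i(\x^{k,i-1})+\alpha^{k,i}G_i(\x^{k,i-1})\Z^k,\label{eq:newton}
\end{align}
where $\x^{k,i}=(\x_1^{k+1},\dots,\x_i^{k+1},\x_{i+1}^k,\dots,\x_p^k)$. Thus $\x^{k,0}=\x^k$ and $\x^{k,p}=\x^{k+1}$.

\section{Convergence Analysis}

We group the sweeps into windows over which the step sizes have a sum of order one. Set $k_0=1$, $k_{t+1}=k_t+\lceil k_t^\gamma\rceil$, and $I_t=\{k_t,\dots,k_{t+1}-1\}$. Then $k_{t+1}\le2k_t$ and $\frac12\le\sum_{k\in I_t}\beta_k\le2$. For $\gamma=1$ we have $k_t=2^t$. The data will be measured by
\begin{equation}\label{eq:e}
\Lambda=\sup_t\sum_{k\in I_t}\beta_k(1+\|\Z^k\|),
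\qquad
e_t=\beta_{k_t}+\max_{1\le i\le p}\ \max_{l\in I_t}\Big\|\sum_{k=k_t}^l\alpha^{k,i}\Z^k\Big\| .
\end{equation}
We call a data sequence \emph{regular} if $\Lambda<\infty$ and $e_t\to0$. This property does not involve the iterates. Conditions on windowed sums go back to Kushner and Clark \cite{KC}, and window-wise descent estimates are combined with the \L ojasiewicz inequality in \cite{Tadic,QMM}.

\subsection{Regularity Estimates}\label{sec:regularity}

Everything in this subsection is deterministic. In \cite{Cao} the factors are bounded in terms of the largest batch seen so far. We instead control the factors and the fitted tensor together, through
\[
\rho(\x)=\big(\|\db{\x}\|^2+\lambda\|\x\|^2\big)^{1/2}.
\]
Although $\db{\x}$ has degree $p$, this quantity obeys a contracting recursion that is linear in the data.

\begin{lemma}\label{lem:energy}
There are $c$, $C$, and $k_*$, depending only on $p,\gamma,c_{\min},c_{\max}$, such that $c\beta_{k_*}\le1$ and
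\begin{align}
\rho(\x^{k,i})&\le C\rho(\x^k)+C\beta_k\|\Y^k\| &&\text{for all }k,i,\label{eq:crude}\\
\rho(\x^{k+1})&\le(1-c\beta_k)\rho(\x^k)+C\beta_k\|\Y^k\| &&\text{for }k\ge k_*.\label{eq:contract}
\end{align}
\end{lemma}

\begin{proof}
Fix $k$ and write $\rho_i=\rho(\x^{k,i})$, $\alpha_i=\alpha^{k,i}$, $\Y=\Y^k$. With $\Theta_i$ evaluated at $\x^{k,i-1}$, define the norm $|A|_i^2=\|A\Theta_i^T\|^2+\lambda\|A\|^2$, and put $h_i=|A_i^k|_i$. The block minimizer $\hat A$ satisfies $\hat A(\Theta_i^T\Theta_i+\lambda I_r)=\Y_{(i)}\Theta_i$, so
\[
|\hat A|_i^2=\langle\hat A\Theta_i^T,\Y_{(i)}\rangle\le|\hat A|_i\|\Y\|.
\]
Hence $|A_i^{k+1}|_i\le|1-\alpha_i|h_i+\alpha_i\|\Y\|$. The $i$-th update leaves $\rho^2-|A_i|_i^2\ge0$ unchanged, so the triangle inequality in $\R^2$ gives
\[
\rho_i\le\big(\rho_{i-1}^2-h_i^2+(1-\alpha_i)^2h_i^2\big)^{1/2}+\alpha_i\|\Y\|.
\]
This implies \eqref{eq:crude}. Choose $k_*$ with $c_{\max}\beta_{k_*}\le1$. For $k\ge k_*$ we obtain
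\begin{equation}\label{eq:substep}
\rho_i\le(\rho_{i-1}^2-\alpha_ih_i^2)^{1/2}+\alpha_i\|\Y\|\le\rho_{i-1}+\alpha_i\|\Y\|.
\end{equation}
Now $h_1^2=\|\db{\x^k}\|^2+\lambda\|\x_1^k\|^2$, and $h_i^2\ge\lambda\|\x_i^k\|^2$ for all $i$. Thus some $i$ has $h_i^2\ge\rho_0^2/p$. For this $i$, put $b=\sum_{j<i}\alpha_j\|\Y\|$ and $\sigma=(1-\alpha_i/p)^{1/2}\ge2^{-1/2}$. Then
\[
\rho_{i-1}^2-\alpha_ih_i^2\le(\rho_0+b)^2-\alpha_i\rho_0^2/p\le(\sigma\rho_0+b/\sigma)^2 .
\]
Applying \eqref{eq:substep} to the remaining updates gives $\rho_p\le\sigma\rho_0+\sqrt2\sum_j\alpha_j\|\Y\|$. This proves \eqref{eq:contract} with $c=c_{\min}/(2p)$.
\end{proof}

In the rest of this subsection, constants may depend on $\T$, $\x^1$, and the parameters of the method. They depend on the data only through an upper bound for $\Lambda$.

\begin{corollary}\label{cor:bounded}
If $\Lambda<\infty$, then $\|\x^{k,i}\|\le C$ for all $k$ and $i$.
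\end{corollary}

\begin{proof}
We have $\sum_{k\in I_t}\beta_k\|\Y^k\|\le(1+\|\T\|)\Lambda$. For $k_t\ge k_*$, \eqref{eq:contract} gives $\rho(\x^{k_{t+1}})\le \exp(-c/2)\rho(\x^{k_t})+C$, and $\rho(\x^k)\le\rho(\x^{k_t})+C$ for $k\in I_t$. The earlier sweeps and the sub-iterates are covered by \eqref{eq:crude}.
\end{proof}

We will use two consequences of \eqref{eq:e}. For $k,l\in I_t$ and any linear maps $L_j$,
\begin{gather}
\beta_k(1+\|\Z^k\|)\le Ce_t,\label{eq:single}\\
\Big\|\sum_{j=k_t}^l\alpha^{j,i}L_j\Z^j\Big\|\le e_t\Big(\|L_l\|+\sum_{j=k_t}^{l-1}\|L_{j+1}-L_j\|\Big).\label{eq:abel}
\end{gather}
The first follows by subtracting consecutive partial sums, and the second by summation by parts. In \eqref{eq:abel} the map $L_j$ may depend on $\Z^j$, so the reuse of a batch within a sweep needs no separate treatment.

Let $P_k(\x)$ be the block diagonal matrix with blocks $c^{k,i}H_i(\x)^{-1}$. On bounded sets, $cI\preceq P_k(\x)\preceq CI$. Define
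\[
F_t=F(\x^{k_t}),\qquad d_t=\max_{k\in I_t,\ 0\le i\le p}\big(\|\x^{k,i}-\x^{k_t}\|+\|\nabla F(\x^{k,i})\|\big).
\]

\begin{lemma}\label{lem:descent}
If $\Lambda<\infty$, there are constants $c,C,t_0$ such that
\begin{equation}\label{eq:descent}
F_{t+1}\le F_t-c\,d_t^2+Ce_t^2\qquad\text{for }t\ge t_0.
\end{equation}
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:bounded} and \eqref{eq:newton}, $\|\x^{k,i}-\x^{k,i-1}\|\le C\beta_k(1+\|\Z^k\|)$. The path of the sub-iterates over $I_t$ therefore has length at most $C$, and $\|\x^{k,i}-\x^k\|\le Ce_t$ by \eqref{eq:single}. Define
\[
\y^l=\x^{k_t}-\sum_{k=k_t}^{l-1}\beta_kP_k(\x^k)\nabla F(\x^k),\qquad k_t\le l\le k_{t+1}.
\]
Sum \eqref{eq:newton} over $k$, apply \eqref{eq:abel} with $L_k=G_i(\x^{k,i-1})$, and replace $\bm\nu_i(\x^{k,i-1})$ by $\bm\nu_i(\x^k)$. Since $G_i$ and $\bm\nu_i$ are Lipschitz on bounded sets, this gives
\begin{equation}\label{eq:shadow}
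\|\x^l-\y^l\|\le Ce_t.
\end{equation}
In particular the $\y^l$ are bounded, because $e_t\le C\Lambda$.

Let $g_t^2=\sum_{k\in I_t}\beta_k\|\nabla F(\x^k)\|^2$. By \eqref{eq:shadow} and the Cauchy--Schwarz inequality, all sub-iterates of the window lie within $C(g_t+e_t)$ of $\x^{k_t}$. Some $k\in I_t$ has $\|\nabla F(\x^k)\|\le\sqrt2\,g_t$. Hence
\begin{equation}\label{eq:dg}
d_t\le C(g_t+e_t).
\end{equation}
Taylor's theorem and \eqref{eq:shadow} give
\[
F(\y^{k+1})\le F(\y^k)-(c\beta_k-C\beta_k^2)\|\nabla F(\x^k)\|^2+C\beta_ke_t\|\nabla F(\x^k)\|,
\]
and also $F_{t+1}\le F(\y^{k_{t+1}})+Ce_td_t+Ce_t^2$. For large $t$, summation and \eqref{eq:dg} yield $F_{t+1}\le F_t-cg_t^2+Ce_tg_t+Ce_t^2$. Young's inequality and \eqref{eq:dg} complete the proof.
\end{proof}

\begin{corollary}\label{cor:trap}
Let $\Lambda<\infty$, and suppose that $u$ is not a critical value of $F$. There is a constant $\delta>0$ such that $t\ge t_0$, $e_t\le\delta$, and $F_t\le u$ together imply $F_{t+1}\le u$.
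\end{corollary}

\begin{proof}
By (F1), some interval $[u',u]$ with $u'<u$ contains no critical value. The gradient is bounded away from zero on the compact set $F^{-1}([u',u])$. So if $F_t\in[u',u]$, then $d_t\ge c$, and \eqref{eq:descent} gives $F_{t+1}\le F_t$ for small $\delta$. If $F_t<u'$, then $F_{t+1}\le u'+C\delta^2\le u$ for small $\delta$.
\end{proof}

\subsection{Integrability of the Data}\label{sec:data}

\begin{assumption}[Sampling]\label{ass:data}
The $\X^{k,l}$ are iid copies of the integrable tensor $\X$. Either the batch sizes are bounded, or $\E\|\X\|^q<\infty$ for some $q>1$.
\end{assumption}

To prove convergence of the iterates we will need the finiteness of
\[
\Gamma(e)=\sum_{j\ge0}\Big(2^j\sum_{t\ge2^j}e_t^2\Big)^{1/2}.
\]
On nonnegative sequences, $\Gamma$ is monotone and subadditive. It is finite if $\sum_tt^2e_t^2<\infty$, since its $j$-th term is then $O(2^{-j/2})$. It is also finite if $e_t$ is nonincreasing and summable, since then
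\[
\Gamma(e)\le\sum_j2^{j/2}\sum_{l\ge j}2^{l/2}e_{2^l}\le4\sum_l2^le_{2^l}<\infty.
\]

\begin{lemma}\label{lem:data}
Under Assumption~\ref{ass:data}, the following hold almost surely.
\begin{enumerate}
\item[(i)] If $\E\|\X\|^{1/\gamma}<\infty$, the data are regular.
\item[(ii)] If $\gamma=1$ and $\E[\|\X\|\log^+\|\X\|]<\infty$, then $\Gamma(e)<\infty$.
\item[(iii)] If $\frac23<\gamma<1$ and $\E\|\X\|^q<\infty$ for some $q>\frac2{3\gamma-1}$, then $\Gamma(e)<\infty$.
\item[(iv)] If $\gamma=1$ and $\E[\|\X\|(\log^+\|\X\|)^{2/3}]<\infty$, then $\sum_te_t^2<\infty$ and $\sum_k\beta_k^2\|\Z^k\|^2<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For iid copies $\X^1,\X^2,\dots$ of $\X$, let $W_0=\sup_k m_k^{-1}\sum_{l\le m_k}\|\X^l-\T\|$ and $W=W_0+\E W_0$. In each part, $W$ satisfies the moment condition imposed on $\|\X\|$. For bounded batches this is because $W_0$ is at most a maximum of finitely many copies of $\|\X-\T\|$. Otherwise it follows from Doob's $L^q$ inequality, $q>1$, for the reverse martingale of sample means.

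Let $\eta^k$ denote either $\Z^k$ or $\|\Z^k\|-\E\|\Z^k\|$. The $\eta^k$ are independent and centered, and $\|\eta^k\|$ is stochastically dominated by $W$. For a bounded deterministic sequence $c_k$, put
\[
\Delta_t=\max_{l\in I_t}\Big\|\sum_{k=k_t}^lc_k\beta_k\eta^k\Big\|.
\]
Take nondecreasing levels $\tau_k$ with $\sum_k\mathbb P(W>\tau_k)<\infty$. Define $M_t$ like $\Delta_t$, with $\eta^k$ replaced by $\eta^k1_{\{\|\eta^k\|\le\tau_k\}}$ minus its mean. By the Borel--Cantelli lemma, almost surely for all large $t$,
\begin{equation}\label{eq:split}
\Delta_t\le M_t+Cb_t,\qquad b_t=\E\big[W1_{\{W>\tau_{k_t}\}}\big].
\end{equation}

(i) It suffices to show that $\Delta_t\to0$. The first choice of $\eta^k$ then gives $e_t\to0$, and the second gives $\Lambda<\infty$. Take $\tau_k=k^\gamma$. These levels are admissible, and $b_t\to0$. For $q>1/\gamma$,
\begin{equation}\label{eq:integral}
\sum_k\E\min(\beta_kW,1)^q\le\E\int_0^\infty\min(Wu^{-\gamma},1)^q\,du=C\,\E W^{1/\gamma}.
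\end{equation}
If $\gamma>\frac12$, then (F4) with $q=2$ gives $\sum_t\E M_t^2<\infty$. If $\gamma\le\frac12$, then $\E W^2<\infty$, and we take $q=4/\gamma$. The first term in (F4) is at most $Ck_t^{-2}$, so $\sum_t\E M_t^q<\infty$. In both cases $M_t\to0$.

(ii) Take $\tau_k=2^t/t$ for $k\in I_t$, $t\ge1$. Let $\ell$ be the least $t\ge1$ with $2^t/t\ge W$. Minimality gives $2^\ell\le C(1+W)\log(2+W)$, so $\E2^\ell<\infty$. Since $W\ell\le2^\ell$,
\[
\sum_{t\ge1}2^t\,\mathbb P(W>2^t/t)\le\E2^\ell,\qquad \sum_{t\ge1}b_t\le\E[W\ell]\le\E2^\ell .
\]
Thus the levels are admissible, and $b_t$ is nonincreasing and summable. By (F4), $\E M_t^2\le C2^{-t}\E\min(W,2^t/t)^2$, and therefore
\[
\sum_{t\ge1}t^2\,\E M_t^2\le C\,\E\Big[\sum_{t<\ell}2^t+W^2\sum_{t\ge\ell}t^22^{-t}\Big]\le C\,\E\big[2^\ell+W^2\ell^22^{-\ell}\big]\le C\,\E2^\ell .
\]
So $\Gamma$ is finite on each of the sequences $M_t$, $b_t$, and $\beta_{k_t}$. The claim follows from \eqref{eq:split}.

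(iii) We may assume $q<2$. With $\tau_k=k^{1/q}$ we have $\E\min(W,\tau_k)^2\le Ck^{2/q-1}$ and $b_t\le Ck_t^{1/q-1}$. Also $t/2\le\sum_{k<k_t}\beta_k\le Ck_t^{1-\gamma}$. Hence
\[
\E(M_t+b_t+\beta_{k_t})^2\le Ck_t^{2/q-1-\gamma}\le Ct^{-\sigma},\qquad \sigma=\frac{1+\gamma-2/q}{1-\gamma}>2.
\]
By Jensen's inequality, the value of $\Gamma$ on this sequence has expectation at most $C\sum_j2^{j(2-\sigma)/2}<\infty$.

(iv) With the levels of (i), $b_t\le Ct^{-2/3}$ and $\sum_tM_t^2<\infty$, which proves the first claim. The second follows from \eqref{eq:integral} with $q=2$.
\end{proof}

\subsection{Convergence}\label{sec:convergence}

The first half of the next lemma is the critical-value argument familiar from stochastic approximation \cite{Benaim}. The second half separates the windows in which the objective gap dominates the remaining errors from those in which it does not. A splitting of this kind is also used in \cite{MP}.

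\begin{lemma}\label{lem:limit}
For regular data, $F(\x^{k,i})$ converges and $\nabla F(\x^{k,i})\to0$. If also $\Gamma(e)<\infty$, then $\x^{k,i}$ converges to a stationary point that does not depend on $i$.
\end{lemma}

\begin{proof}
If $\liminf F_t<\limsup F_t$, then by (F1) some $u$ strictly between them is not a critical value, and Corollary~\ref{cor:trap} gives a contradiction. So $F_t$ has a limit $F_*$. By \eqref{eq:descent}, $d_t\to0$, which proves the first claim.

Let $\Gamma(e)<\infty$. With $C$ from \eqref{eq:descent}, put $u_t=C\sum_{l\ge t}e_l^2$ and $V_t=F_t-F_*+u_t$. We consider only large $t$. Then $V_t-V_{t+1}\ge cd_t^2$, and $V_t$ decreases to zero.

If $V_t>2u_t$, then $V_t<2(F_t-F_*)$, so (F2) gives $V_t^\theta\le Cd_t$. By concavity,
\[
V_t^{1-\theta}-V_{t+1}^{1-\theta}\ge(1-\theta)V_t^{-\theta}(V_t-V_{t+1})\ge c\,d_t .
\]
The sum of $d_t$ over these indices is therefore finite.

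Among the other indices in $[2^j,2^{j+1})$, if there are any, let $t'$ be the first. Then $\sum_{t\ge t'}d_t^2\le CV_{t'}\le Cu_{2^j}$. By the Cauchy--Schwarz inequality, these indices contribute at most $C(2^ju_{2^j})^{1/2}$ to $\sum_td_t$. The sum of these bounds over $j$ is at most $C\Gamma(e)$. Thus $\sum_td_t<\infty$, and the second claim follows.
\end{proof}

We turn to the nature of the limit. The idea that a random initial guess excludes strict saddles is developed in \cite{Lee}, for non-autonomous iterations in \cite{MB}, and pathwise for stochastic methods in \cite{QMMZ}. We give a direct invariant-cone proof that needs only regular data.

\begin{lemma}\label{lem:saddle}
Fix regular data, and suppose that $\alpha^{k,i}\ne1$ for all $k,i$. The set of $\x^1$ for which $\x^k$ converges to a strict saddle has Lebesgue measure zero.
\end{lemma}

\begin{proof}
Let $\z$ be a strict saddle, let $B=\nabla^2F(\z)$, and let $\bm u$ be an eigenvector of $B$ with eigenvalue $-\mu<0$. For $\delta\in(0,1]$, let $S_\tau$ be the closed set of states at time $k_\tau$ from which all sub-iterates stay within distance $\delta$ of $\z$. We show that, for some $\delta$, the set $S_\tau$ is null for all large $\tau$. Constants below depend on $\z$ and $\Lambda$, but not on $\delta$, $\tau$, or the parameter $\varepsilon$ introduced later.

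Take two runs starting in $S_\tau$, with difference $\bv^{k,i}=\x^{k,i}-\tilde\x^{k,i}$ and $\bv^k=\bv^{k,0}$. Fix $t\ge\tau$, and write $\bv=\bv^{k_t}$ and $\bv'=\bv^{k_{t+1}}$. By \eqref{eq:newton},
\[
\|\bv^{k,i}-\bv^{k,i-1}\|\le C\beta_k(1+\|\Z^k\|)\|\bv^{k,i-1}\|.
\]
Over $I_t$, the size and the path length of $\bv^{k,i}$ are thus at most $C\|\bv\|$, and $\|\bv^{k,i}-\bv^k\|\le Ce_t\|\bv\|$. Both runs have path length at most $C$. It follows that the maps
\[
L_k=G_i(\x^{k,i-1})-G_i(\tilde\x^{k,i-1})=\int_0^1DG_i(\tilde\x^{k,i-1}+\sigma\bv^{k,i-1})[\bv^{k,i-1}]\,d\sigma
\]
have size and total variation at most $C\|\bv\|$. Since $\nabla F(\z)=0$, the derivative $D\bm\nu_i(\z)$ is $H_i(\z)^{-1}$ times the $i$-th block row of $B$. Summing \eqref{eq:newton} and using \eqref{eq:abel}, we find
\[
\Big\|\bv^l-\bv+\sum_{k=k_t}^{l-1}\beta_kP_k(\z)B\bv^k\Big\|\le C(\delta+e_t)\|\bv\|,\qquad k_t\le l\le k_{t+1}.
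\]
Let $\bw^{k_t}=\bv$ and $\bw^{k+1}=\bw^k-\beta_kP_k(\z)B\bw^k$, and write $\bw'=\bw^{k_{t+1}}$. The discrete Gronwall inequality gives $\|\bv'-\bw'\|\le C(\delta+e_t)\|\bv\|$.

Put $h^2=\sum_{k\in I_t}\beta_k\|B\bw^k\|^2$ and $Q(\bw)=\bw^TB\bw$. For large $\tau$, expanding $Q(\bw^{k+1})$ and summing gives $Q(\bw')\le Q(\bv)-ch^2$. Moreover $\|\bw^k-\bv\|\le Ch$ throughout the window, and some $k$ has $\|B\bw^k\|\le\sqrt2\,h$. Hence $\|B\bv\|\le Ch$. As $B$ is symmetric, $|Q(\bv)|\le C\|B\bv\|^2\le Ch^2$.

For $0<\varepsilon<\min(\mu,1)$, let $\Phi(\bv)=-Q(\bv)-\varepsilon\|\bv\|^2$. If $\Phi(\bv)>0$, then both $\varepsilon\|\bv\|^2$ and $\Phi(\bv)$ are at most $Ch^2$, and
\begin{align*}
\Phi(\bv')-\Phi(\bv)&\ge ch^2-C\varepsilon(h\|\bv\|+h^2)-C(\delta+e_t)\|\bv\|^2\\
&\ge\big(c-C\sqrt\varepsilon-C(\delta+e_t)/\varepsilon\big)h^2 .
\end{align*}
Choose $\varepsilon$ small, then $\delta$ small and $\tau$ large. Then $\Phi(\bv)>0$ implies $\Phi(\bv')\ge(1+c)\Phi(\bv)$ in every window $t\ge\tau$. Since the runs stay within $2\delta$ of each other, we must have $\Phi(\bv^{k_\tau})\le0$. But $\Phi$ is positive on nonzero multiples of $\bm u$. So each line parallel to $\bm u$ meets $S_\tau$ at most once, and $S_\tau$ is null by Fubini's theorem.

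Countably many of the open balls of radius $\delta=\delta(\z)$ about strict saddles $\z$ cover all strict saddles. If $\x^k$ converges to a strict saddle, then so do the sub-iterates, by \eqref{eq:single}. Hence $\x^{k_\tau}\in S_\tau$ for one of these balls and all large $\tau$. Finally, each update \eqref{eq:update} is a diffeomorphism of the state space, because $\alpha^{k,i}\ne1$ and $G_i$ does not depend on $\x_i$. The initial guesses in question thus lie in a countable union of null sets.
\end{proof}

A stationary point with a singular positive semidefinite Hessian may still fail to be a minimizer. The next lemma excludes such points for generic $\T$. In rank one it is related to the generic nondegeneracy of singular vector tuples \cite{Hu}.

\begin{lemma}\label{lem:generic}
Suppose that $r\le n_i$ for at least three indices $i$. For all $\T$ outside the zero set of a nonzero polynomial, every stationary point of $F$ with $\nabla^2F\succeq0$ has $\nabla^2F\succ0$.
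\end{lemma}

\begin{proof}
We may assume $r\le n_1,n_2,n_3$. Suppose that the claim fails. By (F3), on some nonempty open set of tensors $\T$ there is a $C^1$ family of stationary points $\x(\T)$ whose Hessians $B$ are positive semidefinite and singular. After shrinking the set, the ranks of all $A_i$ are constant. Fix one such $\T$, and let $J$ be the derivative of $\db{\cdot}$ at $\x=\x(\T)$. Differentiating the equation $\nabla F=0$ in an arbitrary direction $\dot\T$ gives
\begin{equation}\label{eq:implicit}
B\dot\x=J^T\dot\T .
\end{equation}
So the range of $J^T$ lies in that of $B$, and $\ker B\subset\ker J$. We will reach a contradiction by showing that $B$ is positive definite on $\ker J$.

\emph{Step 1: $\operatorname{rank}A_i=\operatorname{rank}\Theta_i$ for $i=1,2,3$.} Let $\mathcal R=\T-\db{\x}$. Stationarity means $\lambda A_i=\mathcal R_{(i)}\Theta_i$, so the row space of $A_i$ lies in that of $\Theta_i$. Suppose that the inclusion is strict. Then there is $\bm\xi=\Theta_i^T\y\ne0$ with $A_i\bm\xi=0$. As $\operatorname{rank}A_i<r\le n_i$, there is also $\bm u\ne0$ with $A_i^T\bm u=0$. Choose $\dot\T_{(i)}=\bm u\y^T$. The $i$-th block of $J^T\dot\T$ is $\bm u\bm\xi^T\neq0$, and the other blocks vanish because $\bm u$ is orthogonal to every $\ba_{i,j}$. Since $A_i$ has constant rank, $\bm u^T\dot A_i\bm\xi=0$. By \eqref{eq:implicit}, this says that $\dot\x^TB\dot\x=0$. Then $B\succeq0$ forces $B\dot\x=0$, contradicting $J^T\dot\T\ne0$.

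\emph{Step 2: no two nonzero terms are proportional.} Let $\U_j=\ba_{1,j}\circ\dots\circ\ba_{p,j}$. Stationarity gives $\lambda\|\ba_{i,j}\|^2=\langle\mathcal R,\U_j\rangle$, so $\sigma_j=\|\ba_{i,j}\|$ does not depend on $i$. Since $p\ge3$, the variables of a term with $\sigma_j=0$ contribute a direct summand $\lambda I$ to $B$ and zero columns to $J$. We discard these terms. At least one term remains, because $B$ is singular. For a direction $\bv$ with columns $\bv_{i,j}=\tau_{i,j}\ba_{i,j}$, direct differentiation gives
\begin{equation}\label{eq:scaling}
J\bv=\sum_j\Big(\sum_i\tau_{i,j}\Big)\U_j,\qquad
\bv^TB\bv=\|J\bv\|^2+\lambda\sum_j\sigma_j^2\Big[2\sum_i\tau_{i,j}^2-\Big(\sum_i\tau_{i,j}\Big)^2\Big].
\end{equation}
Suppose that $\sum_j\tau_j\U_j=0$ with the $\tau_j$ not all zero. Taking $\tau_{i,j}=\tau_j$ gives $\bv^TB\bv=\lambda p(2-p)\sum_j\sigma_j^2\tau_j^2<0$, which is impossible. So the remaining $\U_j$ are linearly independent.

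\emph{Step 3: $A_1,A_2,A_3$ have full column rank.} No $A_l$ has a zero column, so its row space contains a vector with no zero entry. Divide the row space entrywise by this vector, and call the result $E_l$. It contains the vector $\bm1$ of ones. Let $E_i'$ be the span of the entrywise products of one vector from each $E_l$, $l\ne i$. Then $E_i'\supset E_l$ for $l\ne i$, and Step 1 gives $\dim E_i'=\operatorname{rank}\Theta_i=\dim E_i$ for $i\le3$. Hence $E_1,E_2,E_3$ have equal dimension, and
\[
E_1'=E_2=E_3,\qquad E_2'=E_1=E_3 .
\]
This common space $E$ contains $\bm1$ and every $E_l$, and it is closed under entrywise products. If all vectors in $E$ agreed in two coordinates $j\ne j'$, then $\U_j$ and $\U_{j'}$ would be proportional. So $E$ is a unital algebra that separates coordinates, and by Lagrange interpolation it is the whole space.

\emph{Step 4: the kernel of $J$.} Fix $j$. For $l\le3$, Step 3 provides a linear map $\Pi_l$ on $\R^{n_l}$ that fixes $\ba_{l,j}$ and annihilates the other columns of $A_l$. Let $\Pi_l$ act on mode $l$ of a tensor. The operator
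\[
\Pi_1\Pi_2+\Pi_1\Pi_3+\Pi_2\Pi_3-2\Pi_1\Pi_2\Pi_3
\]
fixes every tensor obtained from $\U_j$ by replacing one factor. It annihilates every tensor obtained in that way from $\U_{j'}$, $j'\ne j$. Thus $J\bv=0$ implies
\[
\sum_i\ba_{1,j}\circ\dots\circ\bv_{i,j}\circ\dots\circ\ba_{p,j}=0\qquad\text{for each }j.
\]
Projecting mode $i$ onto $\ba_{i,j}^\perp$ shows that $\bv_{i,j}=\tau_{i,j}\ba_{i,j}$, and then $\sum_i\tau_{i,j}=0$. By \eqref{eq:scaling}, $\bv^TB\bv=2\lambda\|\bv\|^2$ on $\ker J$. This is the desired contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\x^{k,i}$ be generated by the SALS method \eqref{eq:update} with step sizes \eqref{eq:steps}. Suppose that Assumption~\ref{ass:data} holds and that $\E\|\X\|^{1/\gamma}<\infty$. Then the following hold for $i=0,\dots,p$.
\begin{enumerate}
\item[(a)] For every $\x^1$, almost surely the iterates are bounded, $F(\x^{k,i})$ converges, and $\nabla F(\x^{k,i})\to0$.
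\item[(b)] If $s>0$ and $\E\|\X\|^{ps}<\infty$, then $\E\|\nabla F(\x^{k,i})\|^s\to0$ for every $\x^1$.
\item[(c)] Suppose that $\gamma=1$ and $\E[\|\X\|\log^+\|\X\|]<\infty$, or that $\frac23<\gamma<1$ and $\E\|\X\|^q<\infty$ for some $q>\frac2{3\gamma-1}$. Then for every $\x^1$, almost surely $\x^{k,i}$ converges to a stationary point $\x^*$ of $F$.
\item[(d)] In the setting of (c), suppose that no step size equals one. Then for Lebesgue-almost every $\x^1$, almost surely $\nabla^2F(\x^*)\succeq0$. If moreover $r\le n_i$ for at least three indices $i$, and $\T$ lies outside the algebraic null set of Lemma~\ref{lem:generic}, then $\nabla^2F(\x^*)\succ0$, and $\x^*$ is a strict local minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (c) follow from Corollary~\ref{cor:bounded} and Lemmas~\ref{lem:data} and \ref{lem:limit}.

For (b), write \eqref{eq:grad} as $\nabla_{A_i}F=(\db{\x}-\T)_{(i)}\Theta_i+\lambda A_i$. Since $\|\Theta_i\|\le\prod_{l\ne i}\|A_l\|$, we have
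\[
\|\nabla F(\x)\|\le C(1+\rho(\x))^p .
\]
Iterating Lemma~\ref{lem:energy} gives $\rho(\x^{k,i})\le C+\sum_{j\le k}w_{k,j}\|\Y^j\|$ with deterministic $C$ and $w_{k,j}\ge0$. The sums $\sum_jw_{k,j}$ are bounded, because the recursion $\sigma_{k+1}=(1-c\beta_k)\sigma_k+C\beta_k$ has bounded solutions. Let $q=\max(ps,1)$. By Jensen's inequality, $\|\nabla F(\x^{k,i})\|^s\le C(1+R_k)$, where $R_k$ is a deterministic convex combination of the variables $\|\X^{j,l}\|^q$. These are identically distributed and integrable, so their convex combinations are uniformly integrable. Part (a) and Vitali's theorem now give (b).

For (d), convergence to a strict saddle is a jointly measurable event in $\x^1$ and the samples. By Lemmas~\ref{lem:data} and \ref{lem:saddle}, its section is Lebesgue null for almost every sample sequence. Fubini's theorem and (c) give the first claim, and Lemma~\ref{lem:generic} gives the second.
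\end{proof}

Taking $\gamma=1$, $s=2$, and bounded $\X$ in (b) recovers \cite[Theorem 3.15]{Cao}, for arbitrary batch sizes.

\begin{remark}
Parts (a) and (b) extend to dependent data. Let $\alpha^{k,i}=c_i/k$, and let $(\Y^k)$ be stationary, ergodic, and integrable with mean $\T$. Birkhoff's theorem gives $\sum_{j\le k}\Z^j=o(k)$ and $\sum_{j\le k}\|\Z^j\|=O(k)$ almost surely. By summation by parts, the data are regular. The proofs then apply with $\Y^1$ in place of $\X$.
\end{remark}

\begin{remark}
The restrictions on $\x^1$ and on the steps in (d) cannot simply be dropped. If $\X$ is deterministic, every saddle is a fixed point of the method. If $p=2$, $\alpha^{1,i}=1$, and $\Y^1=0$, every run is sent to the origin and stays there. The origin is a strict saddle in that case if $\T$ has a singular value above $\lambda$. The steps $\alpha^{k,i}=1/(k+1)$ are admissible in all four parts.
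\end{remark}

\section{Examples}\label{sec:examples}

The following examples show that the moment conditions in (a), in (b), and in the case $\gamma=1$ of (c) are optimal. In each of them $p\ge2$ and $\lambda>0$ are arbitrary, $m_k=1$, and $\alpha^{k,i}=\alpha_k=\beta_k/2$. We write $\X^k$ for the $k$-th sample.

\begin{example}[The moment $1/\gamma$]
Let $\gamma<1$, $r=n_1=\dots=n_p=1$, and $\x^1=(1,\dots,1)$. Let $\X\ge p2^p(1+4^p\lambda)$ be integrable with $\E\X^{1/\gamma}=\infty$. We show that $\limsup\|\nabla F(\x^k)\|=\infty$ almost surely.

All entries stay positive, and the $i$-th update changes their product $\pi$ to $(1-\alpha_k)\pi+\alpha_k\X^k\Theta_i^2/(\Theta_i^2+\lambda)$. Suppose that $\pi\ge1$ at the start of a sweep. The smallest entry then has $\Theta_i\ge1$, and it still has $\Theta_i\ge2^{-p}$ when its turn comes. At the end of the sweep,
\[
\pi\ge(1-\alpha_k)^p+2^{-p}\alpha_k\X^k/(1+4^p\lambda)\ge1 .
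\]
So $\db{\x^k}\ge1$ for all $k$. Along a bounded run, $\Theta_1(\x^k)$ would be bounded above and away from zero, and hence $\x_1^{k+1}\ge c\beta_k\X^k$. But $\limsup\beta_k\X^k=\infty$ almost surely, by the second Borel--Cantelli lemma. The iterates are thus almost surely unbounded. So are the gradients, since $\langle\nabla F(\x),\x\rangle\ge\lambda\|\x\|^2-p\|\T\|^2/4$.
\end{example}

\begin{example}[The moment $ps$]
Let $ps>1$, and let $\zeta\ge0$ be any integrable variable with $\mathbb P(\zeta=0)>0$ and $\E\zeta^{ps}=\infty$. We construct a fixed tensor $\U$ and an initial guess such that, for $\X=\zeta\U$,
\begin{equation}\label{eq:infinite}
\E\|\nabla_{\x_p}F(\x^{k,p})\|^s=\infty\qquad\text{for every }k.
\end{equation}
In particular, \eqref{eq:old} can fail when all moments of order below $2p$ are finite.

Take $n_1=\dots=n_{p-1}=2$, $n_p=p$, and $r=2^{p-1}$. Let $S_*=\{1,\dots,p-1\}$, and index the columns by $\bm\epsilon\in\{\pm1\}^{p-1}$. For $S\subset S_*$, let $\chi_S$ be the row vector with entries $\prod_{l\in S}\epsilon_l$. These vectors are orthogonal and have squared norm $r$, and the entrywise product of $\chi_S$ and $\chi_{S'}$ is $\chi_{S\triangle S'}$. Index tensor entries by pairs $(S,m)$, where $S\subset S_*$ lists the modes whose index is $2$, and $m$ is the index in mode $p$. Let $\U$ equal one at $(\{m\},m)$ for $m<p$ and at $(S_*,p)$, and zero elsewhere. Initially, let $A_l$ have rows $\chi_\emptyset,0$ for $l<p$, and let $A_p$ have rows $\chi_{\{1\}},\dots,\chi_{\{p-1\}},0$.

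Fix $k$. With positive probability the first $k-1$ samples vanish, and then $\x^k=\mu\x^1$ for a constant $\mu>0$. Suppose that the next sample is $\zeta\U$ with $\zeta\ge1$. Write $\asymp$ for equality up to positive factors bounded above and below independently of $\zeta$. We claim that, for $i<p$, the updated $A_i$ has rows $u_i\chi_\emptyset$ and $v_i\chi_{\{i\}}$ with $u_i\asymp1$ and $v_i\asymp\zeta$.

Assume this for the modes before $i$. The nonzero rows of $\Theta_i$ are then indexed by $(S,m)$ with $S\subset\{1,\dots,i-1\}$ and $m<p$. They equal $\theta_{S,m}\chi_{S\triangle\{m\}}$, where $\theta_{S,m}\asymp\zeta^{|S|}$. Hence every $\chi_{S'}$ is an eigenvector of $\Theta_i^T\Theta_i$. The vector $\chi_{\{i\}}$ occurs only in row $(\emptyset,i)$, and $\chi_\emptyset$ occurs only in the rows $(\{m\},m)$ with $m<i$. So \eqref{eq:update} produces rows of the claimed form, with
\[
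u_i=(1-\alpha_k)\mu+\frac{\alpha_k\zeta\sum_{m<i}\theta_{\{m\},m}}{r\sum_{m<i}\theta_{\{m\},m}^2+\lambda}\asymp1,
\qquad
v_i=\frac{\alpha_k\zeta\,\theta_{\emptyset,i}}{r\theta_{\emptyset,i}^2+\lambda}\asymp\zeta .
\]

Finally, \eqref{eq:grad} and \eqref{eq:update} give
\[
\nabla_{A_p}F(\x^{k,p})=(1-\alpha_k)A_p^k(\Theta_p^T\Theta_p+\lambda I_r)+(\alpha_k\zeta-\E\zeta)\,\U_{(p)}\Theta_p .
\]
The last row of this matrix is $(\alpha_k\zeta-\E\zeta)v_1\cdots v_{p-1}\chi_{S_*}$. Its norm is at least $c\zeta^p$ for large $\zeta$, and \eqref{eq:infinite} follows by independence.
\end{example}

\begin{example}[The moment $L\log L$]
Let $\gamma=1$, and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\psi(u)=o(u\log u)$ as $u\to\infty$. We construct integrable data with $\E\psi(\|\X\|)<\infty$ for which, with probability as close to one as desired, even the fitted tensors $\db{\x^k}$ fail to converge. The mechanism is the drift of truncated means, which also underlies the classical $L\log L$ condition for the series $\sum_k\xi_k/k$ with iid centered $\xi_k$ \cite{MZ}.

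\emph{The data.} We may assume $\psi(u)\ge u(\log^+u)^{2/3}$. Choose integers $N_j\ge2$ growing so fast that, with $\omega_j=j!/\log N_j$,
\[
N_{j+1}\ge N_j^2,\qquad \omega_1\le\tfrac12,\qquad \omega_{j+1}\le\tfrac12\omega_j,\qquad \psi(2N_j)\,\omega_j/N_j\le2^{-j}.
\]
With probability $\omega_j/N_j$, let $(\zeta_1,\zeta_2)$ equal $(N_j,0)$ if $j$ is odd and $(0,N_j)$ if $j$ is even. Otherwise let it be zero. In the format $2\times2\times1\times\dots\times1$ with $r=1$, set
\[
\X=\mathrm{diag}(X_1,X_2),\qquad X_m=\tau+\varepsilon(\zeta_m-\E\zeta_m),\qquad 0<\varepsilon\le1,
\]
where $\tau>1$ is so large that $\min F<F(0)$. Then $X_m>0$, $\T=\tau I_2$, and $\E\psi(\|\X\|)<\infty$. Write $\ba,\bb\in\R^2$ for the first two blocks, and $\pi$ for the product of the scalar blocks, with $\pi=1$ if $p=2$. We have
\[
F=\tau^2-\tau\pi\langle\ba,\bb\rangle+\tfrac12\pi^2\|\ba\|^2\|\bb\|^2+\tfrac\lambda2\|\x\|^2 .
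\]
So $F$ has a global minimizer with positive entries, with $\ba$ and $\bb$ multiples of $(1,1)$. Take it as $\x^1$. All iterates then have positive entries.

\emph{The run stays away from zero.} Choose a noncritical value $u$ between $\min F$ and $F(0)$. For a fixed realization of the $\zeta$'s, the quantities $\Lambda$ and $e_t$ are largest at $\varepsilon=1$. Almost surely, Corollary~\ref{cor:trap} therefore applies in all windows from some $t_1$ on, with $t_1$ independent of $\varepsilon$. Since $\x^{k_{t_1}}\to\x^1$ as $\varepsilon\to0$, the probability that $\lim F(\x^k)\le u$ tends to one. Fix a small $\varepsilon$ and work on this event, letting constants depend on the realization. The iterates are bounded and $\db{\x^k}$ is bounded away from zero. Hence the values at $\x^k$ of
\[
\kappa_k=\frac{\pi}{\pi^2\|\bb\|^2+\lambda},\qquad \kappa_k'=\frac{\pi}{\pi^2\|\ba\|^2+\lambda},\qquad \bar\kappa_k=\sqrt{\kappa_k\kappa_k'}
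\]
are bounded above and away from zero.

\emph{An oscillating sum.} Let $\Sigma_K=\sum_{k\le K}\alpha_k\bar\kappa_k(X_1^k-X_2^k)$ and $D=\zeta_1-\zeta_2$. Almost surely $|D^k|\le k$ for all large $k$. For such $k$ we have $X_1^k-X_2^k=\varepsilon(\bar D^k+\mu_k)$, where $\bar D^k$ is $D^k1_{\{|D^k|\le k\}}$ minus its mean, and
\[
\mu_k=-\E[D1_{\{|D|>k\}}]=\sum_{l:\,N_l>k}(-1)^l\omega_l .
\]
As in \eqref{eq:integral}, $\sum_k\alpha_k^2\E(\bar D^k)^2<\infty$. Since $\bar\kappa_k$ depends only on earlier samples and is bounded along the run, the martingale $\sum_k\alpha_k\bar\kappa_k\bar D^k$ converges almost surely, by localization. For $N_{j-1}\le k<N_j$ we have $(-1)^j\mu_k\in[\omega_j/2,\omega_j]$. The sum of $\alpha_k\bar\kappa_k\mu_k$ over this range thus has sign $(-1)^j$ and size between $c\,j!$ and $C\,j!$. As $\sum_{l<j}l!=o(j!)$, it follows that
\begin{equation}\label{eq:oscillate}
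\limsup_K\Sigma_K=+\infty,\qquad\liminf_K\Sigma_K=-\infty .
\end{equation}

\emph{Its effect on the factors.} Let $h_k=\alpha_k(1+\|\X^k\|)$ and $\z_m=(a_m,b_m)$. Dropping the index $k$, one sweep gives
\[
a_m^+=(1-\alpha)a_m+\alpha\kappa X_mb_m,\qquad b_m^+=(1-\alpha)b_m+\alpha\tilde\kappa X_ma_m^+,
\]
where $\tilde\kappa>0$ and $\tilde\kappa=\kappa'+O(h)$. In particular $a_m^+\ge(1-\alpha)(a_m+\alpha\kappa X_mb_m)$ and $b_m^+\ge(1-\alpha)(b_m+\alpha\tilde\kappa X_ma_m)$. Apply the Cauchy--Schwarz inequality to the product of these bounds, and separately expand $\|\z_m^+\|^2$ using $2a_mb_m\le\|\z_m\|^2$. This gives
\begin{align*}
\log\sqrt{a_m^+b_m^+}-\log\sqrt{a_mb_m}&\ge-\alpha+\alpha\bar\kappa X_m-Ch^2,\\
\log\|\z_m^+\|-\log\|\z_m\|&\le-\alpha+\tfrac12\alpha(\kappa+\kappa')X_m+Ch^2 .
\end{align*}
Since $\langle\nabla_{\ba}F,\ba\rangle-\langle\nabla_{\bb}F,\bb\rangle=\lambda(\|\ba\|^2-\|\bb\|^2)$, we also have
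\[
\tfrac12(\kappa+\kappa')-\bar\kappa=\tfrac12\big(\sqrt\kappa-\sqrt{\kappa'}\big)^2\le C\|\nabla F(\x^k)\|^2 .
\]
By Lemma~\ref{lem:data}(iv) and \eqref{eq:descent}, $\sum_kh_k^2<\infty$ and $\sum_kh_k\|\nabla F(\x^k)\|^2\le C\sum_td_t^2<\infty$. Summing over the first $K$ sweeps therefore gives, at $\x^{K+1}$,
\[
\log\frac{\sqrt{a_1b_1}}{\|\z_2\|}\ge\Sigma_K-C,\qquad \log\frac{\sqrt{a_2b_2}}{\|\z_1\|}\ge-\Sigma_K-C .
\]
By \eqref{eq:oscillate}, $\z_2\to0$ along one subsequence and $\z_1\to0$ along another. So $\db{\x^k}$ has nonzero multiples of both $\mathrm{diag}(1,0)$ and $\mathrm{diag}(0,1)$ as cluster points.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For SALS with steps of order $1/k$ and bounded batches, three kinds of convergence correspond to three exact conditions on the data: a first moment for almost sure stationarity, an $L\log L$ moment for convergence of the iterates, and a moment of order $2p$ for stationarity in mean square. No clipping or projection is needed. Under the conditions of Theorem~\ref{thm:main}(d) the limit is a strict local minimizer. It need not be a global one, since for $p\ge3$ the origin is always a strict local minimizer. We do not know whether the rank condition in Lemma~\ref{lem:generic} can be removed, and we do not claim that the conditions for convergence of the iterates are optimal when $\gamma<1$.

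\end{document}
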